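\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\alphab}{\boldsymbol{\alpha}}

\begin{document}
\title{Optimal Sliding Window Weights Reach the Parametric Rate When Both Mean and Variance Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Sliding Window Weights at the Parametric Rate}
\institute{}
\maketitle

\begin{abstract}
The mean integrated squared error (MISE) of a sliding window Gaussian kernel density estimator is quadratic in the weights given to past batches. Wang, Ding and Shahrampour computed this function for evolving Gaussian densities and proposed to minimize it over the simplex. We ask how small the minimum is for a long window of $T$ batches whose parameters follow random walks. Its order is $T^{-4/5}$ if nothing moves or only the variance moves, and $T^{-2/3}$ if only the mean moves. If both move, the order improves to $1/T$, and we identify the limits of the rescaled MISE and of the weights. The reason is that, almost surely, the current density is an exact mixture, with bounded weights, of the kernel-smoothed densities along the limiting Brownian path. For data in two or more dimensions no such mixture exists. The order is then $T^{-1+o(1)}$ but never $1/T$.
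\end{abstract}

\section{Introduction}
A sliding window kernel density estimator tracks a changing density by averaging kernel estimates from past batches. For Gaussian batches, Wang, Ding and Shahrampour \cite{source} computed its exact MISE, extending the static calculation of \cite{marron}. They defined the optimal weights by a quadratic program in the true parameters, and tested them on data whose mean and standard deviation are random walks. They did not study the size of the optimal value, and the available theory does not determine it. The bound in \cite{takde} applies the Cauchy--Schwarz inequality to the biases of the batches, and cannot fall below the static order $T^{-4/5}$. The minimax rates in \cite{mazzetto} concern the least favorable drift. Recent bounds for weighted risk minimization \cite{brock1,brock2} measure drift more finely, but still add it to the estimation error as a cost.

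Drift can also be useful. Smoothing widens every batch, and an earlier, narrower batch may compensate for this. Indeed, location-scale mixtures of Gaussians are not identifiable \cite{teicher}, and the mean value formula for the heat equation \cite{watson} writes one Gaussian as a mixture of others over a region of parameters. The estimator, however, can use only the parameters that the path has visited. In the limit these form a random set of zero area. Solutions of the heat equation can be observed from certain null sets \cite{burq}, but such results concern fixed sets and correspond to weights of both signs. Here the weights must be nonnegative, and they must be spread over a positive fraction of the window to keep the variance of order $1/T$.

In this work, we prove that a planar Brownian path is rich enough to cancel the drift bias and the smoothing bias exactly, with bounded nonnegative weights. The optimal MISE is therefore of smaller order for a density that drifts in both parameters than for one that stands still. The effect disappears if either parameter is frozen, and exact cancellation is impossible for multivariate data. All of these results concern the program of \cite{source}, which knows the parameter path. Section~\ref{sec:data} shows how far this benchmark lies below anything computable from the data.

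\section{Problem Formulation and Algorithm}
The window contains batches $i=1,\dots,T$, of which the last is the current one. Given the parameters, all observations are independent, and batch $i$ consists of $n$ points $x^{(i)}_j\sim N(\mu_i,\gamma_i^2I_d)$. The batch size $n$ is fixed, and $d=1$ except in Theorem~\ref{thm:dim}. Starting from $\mu_0=0$ and $\gamma_0=1$,
\begin{equation}\label{eq:model}
\mu_i=\mu_{i-1}+a\,\epsilon_i/\sqrt T,\qquad
\gamma_i=\max\{\gamma_{i-1}+b\,\epsilon_i'/\sqrt T,\,1\},
\end{equation}
where $a,b\ge0$. The $\epsilon_i'$ and the coordinates of the $\epsilon_i$ are i.i.d., with mean $0$, variance $1$ and a moment generating function that is finite near $0$. With uniform steps, this is the recursion simulated in \cite{source}, scaled so that the movement across the window is of order one.

\vspace{.2cm}\noindent
{\bf Estimator and Optimal Weights:} For a state $z=(\mu,v)$, let $q_z^\sigma$ be the density of $N(\mu,(v+\sigma^2)I_d)$, and let $p_z=q_z^0$. Put $z_i=(\mu_i,v_i)$ with $v_i=\gamma_i^2$. With the Gaussian kernel $\phi_\sigma$ of bandwidth $\sigma$, the estimator is
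$\hat h(x)=\sum_i\frac{\alpha_i}{n}\sum_j\phi_\sigma(x-x_j^{(i)})$.
Its MISE given the path is the sum of an integrated squared bias $IB^2$ and an integrated variance $IV$:
\begin{equation}\label{eq:mise}
MISE=\Big\|\sum_i\alpha_iq^\sigma_{z_i}-p_{z_T}\Big\|^2+\sum_i\alpha_i^2D_\sigma(z_i),
\qquad
D_\sigma(z)=\frac{\sigma^{-d}-(\sigma^2+v)^{-d/2}}{n(4\pi)^{d/2}}.
\end{equation}
Here $\|\cdot\|$ is the norm of $L^2(\R^d)$. For $d=1$ this is Theorem~1 of \cite{source}. Let $R_T(\sigma)$ be the minimum of \eqref{eq:mise} subject to $\alpha_i\ge0$ and $\sum_i\alpha_i=1$, and let $R_T=\inf_{\sigma>0}R_T(\sigma)$.

\vspace{.2cm}\noindent
{\bf Limiting Path:} For independent standard Brownian motions $B$ in $\R^d$ and $B'$ in $\R$, define
\[
Z_s=(M_s,V_s)=(aB_s,\Gamma_s^2),\qquad \Gamma_s=1+b\big(B'_s-\min_{t\le s}B'_t\big),\qquad 0\le s\le1.
\]
Write $Z^T_s=z_{\lceil Ts\rceil}$. The reflection map is Lipschitz in the uniform norm. By the Koml\'os--Major--Tusn\'ady theorem \cite{kmt} and the Borel--Cantelli lemma, the walks for all $T$ can therefore be coupled with one path $Z$ so that, almost surely,
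\begin{equation}\label{eq:kmt}
e_T:=\sup_s|Z_s^T-Z_s|=O(T^{-1/2}\log T).
\end{equation}
Almost sure statements refer to this coupling. Without it, the limits below hold in distribution and the orders hold in probability.

\vspace{.2cm}\noindent
{\bf Limiting Program:} Call a probability density $w\in L^2[0,1]$ \emph{exact} for $\sigma$ if
\begin{equation}\label{eq:exact}
\int_0^1w(s)\,q^\sigma_{Z_s}\,ds=p_{Z_1}.
\end{equation}
Let $\Vc(\sigma)$ be the minimum of $\int_0^1w(s)^2D_\sigma(Z_s)\,ds$ over exact $w$, with $\Vc(\sigma)=\infty$ if there is none. Exact densities form a closed convex set, so a finite minimum has a unique minimizer $w_\sigma$.

\section{Theoretical Result: Long-Window Limit of the Optimal Weights}
Our main theorem states that the limiting program is feasible and that it governs the optimal weights.

\begin{theorem}\label{thm:main}
Let $d=1$ and $a,b>0$. Almost surely, the following hold.
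\begin{enumerate}
\item[(i)] For every $\delta\in(0,1]$ there are $\sigma_0>0$ and $A<\infty$ such that every $\sigma\in(0,\sigma_0]$ admits an exact density $w\le A$ supported in $[1-\delta,1]$.
\item[(ii)] $T R_T(\sigma)\to\Vc(\sigma)$ for every $\sigma>0$, and
\[
T R_T\longrightarrow\min_{\sigma>0}\Vc(\sigma)\in(0,\infty).
\]
\item[(iii)] If $\Vc(\sigma)<\infty$, the optimal weights for $\sigma$ satisfy $T\alpha_{\lceil Ts\rceil}\to w_\sigma(s)$ in $L^2[0,1]$, and their integrated squared bias is $o(1/T)$.
\end{enumerate}
\end{theorem}

Thus a nonnegative kernel with a fixed bandwidth has asymptotically negligible bias. The next result shows that both kinds of drift are needed. Its implied constants depend on the path.

\begin{theorem}\label{thm:frozen}
Let $d=1$. Almost surely, $R_T\asymp T^{-4/5}$ if $a=0$ and $b\ge0$, and $R_T\asymp T^{-2/3}$ if $a>0$ and $b=0$.
\end{theorem}

The parametric rate also requires univariate data, although it is missed only narrowly in higher dimensions.

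\begin{theorem}\label{thm:dim}
Let $d\ge2$ and $a,b>0$. Almost surely, no $\sigma>0$ admits an exact density, $TR_T\to\infty$, and $R_T=T^{-1+o(1)}$.
\end{theorem}

The proofs are in the Appendix. Since \eqref{eq:mise} is monotone in each batch size, all of these orders persist for unequal batch sizes that are bounded, as in the simulations of \cite{source}.

\section{Comparison with Weights Computed from the Data}\label{sec:data}
The experiments in \cite{source} compare the optimal weights with current, average and exponential weights, none of which uses the true path. In place of a simulation, we give a standard filtering bound that covers all such competitors.

\begin{proposition}\label{prop:data}
Let $d=1$, $a>0$, and let the steps in \eqref{eq:model} be Gaussian. For any estimators $\hat h_T$ that depend only on the observations,
\[
\lim_{\eta\downarrow0}\limsup_{T\to\infty}\Pb\big(\|\hat h_T-p_{z_T}\|^2\le\eta T^{-1/2}\big)=0.
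\]
\end{proposition}

When both parameters drift, the optimal weights therefore beat every tuning of the three heuristics by a factor of order at least $\sqrt T$. They beat every plug-in version of themselves by the same factor. The optimal value is thus a measure of what the weights can do given the path, and no rule based on the data can match it to within a constant.

\section{Conclusion}
We determined the long-window behavior of the MISE-optimal weights under random walk drift. On the line, joint drift of the mean and the variance removes the bias at a bounded cost in variance, while neither drift does so alone. We have not found the law of $\min_\sigma\Vc(\sigma)$ in closed form, nor the exact growth of $TR_T$ for $d\ge2$.

\section{Appendix: Proof of Theorem \ref{thm:main}}
We write states as $z=(x,v)$, call $v$ the \emph{level}, and write $\Bc(z,r)$ for a Euclidean ball. Constants $C,c$ may change from line to line and may depend on the model and the path. We call $u$ \emph{caloric} if $u(z)=\langle f,p_z\rangle+c$ for some $f\in L^2(\R)$ and $c\in\R$. Such a function is entire in $x$ and solves $u_v=\frac12u_{xx}$ for $v>0$. The function $z\mapsto\langle f,q_z^\sigma\rangle+c$ is caloric. Part (i) is the dual form of the following inequality.

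\begin{proposition}\label{prop:mean}
Almost surely, for every $\delta\in(0,1]$ there are $A<\infty$ and a neighborhood of $Z_1$ such that, for all $z_0$ in this neighborhood and all caloric $u$,
\[
u(z_0)\le A\int_{1-\delta}^1u_+(Z_s)\,ds.
\]
\end{proposition}

The proof bounds $u$ inside small loops of the path (Lemma~\ref{lem:loop}), carries the bound across the horizontal gaps between loops (Lemma~\ref{lem:gap}), and iterates over nested regions (Lemma~\ref{lem:regions}). Iterations of this kind appear in \cite{domar,aewz}. The Gevrey series in Lemma~\ref{lem:gap} is a classical device, used for control in \cite{flat}.

\subsection{Known Results}
Let $S_R(x,v)=[x-4R,x+4R]\times[v-8R^2,v]$. Besides the maximum principle and interior derivative estimates, we use two results on the heat equation.
\begin{itemize}
\item {\bf Harnack inequality \cite{moser}:} If $U\ge0$ is a solution on $S_R(x,v)$, then
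\begin{equation}\label{eq:harnack}
U(x',v-h)\le e^{C(1+|x-x'|^2/h)}\,U(x,v)\quad\text{for }|x'-x|\le2R,\ 0<h\le7R^2.
\end{equation}
\item {\bf Observability \cite{fcz}:} Let $J_0\subset J$ be nonempty bounded open intervals. There is $C$ such that, for $h\le1$, every solution on $J\times(0,h)$ with zero Dirichlet boundary values satisfies
\begin{equation}\label{eq:obs}
\|U(\cdot,h)\|_{L^2(J)}\le e^{C/h}\|U\|_{L^2(J_0\times(0,h))}.
\end{equation}
\end{itemize}
We also use the following almost sure properties of Brownian motion on a bounded time interval. See \cite{mp} for (B1) and (B3), and \cite{dprz} for (B2).
\begin{itemize}
\item[(B1)] The modulus of continuity is $O(\sqrt{t\log(1/t)})$. Hence, for small $\rho$, the path spends time at least $\rho^3$ within distance $\rho$ of each of its points.
\item[(B2)] A planar path spends time at most $C\rho^2\log^2(1/\rho)$ in any disc of radius $\rho\le\frac12$.
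\item[(B3)] The local time $L_t^y$ of a linear path is $\frac13$-H\"older in $(t,y)$, and $L_t^0>0$ for $t>0$.
\end{itemize}
By L\'evy's theorem, $Z$ has the law of $(aB,(1+b|B'|)^2)$. So for $a,b>0$ it inherits (B1) and, when $d=1$, (B2).

\subsection{Three Lemmas}
The first lemma is a Harnack inequality that assumes positivity only on two boxes, which may be far apart.

\begin{lemma}\label{lem:gap}
Let $0<r\le1$, $v>8r^2$ and $|x_1|,|x_2|\le L$. If $U$ is caloric and $U\ge0$ on $S_r(x_1,v)\cup S_r(x_2,v)$, then
\[
|U(x,v-4r^2)|\le\exp(C_Lr^{-4})\,U(x_1,v)\quad\text{for all $x$ between $x_1$ and $x_2$},
\]
including the endpoints.
\end{lemma}

\begin{proof}
Put $h=r^2$, and let $E$ stand for any quantity of the form $\exp(C_Lh^{-2})U(x_1,v)$. By \eqref{eq:harnack} and interior estimates, $|U|+|U_x|\le E$ on $[x_1-r,x_1+r]\times[v-6h,v-h]$.

Rescaling a bump function of Gevrey order $3/2$ gives a probability density $y$, supported in $[v-2h,v-h]$, with $\|y^{(j)}\|_1\le C(C/h)^j(j!)^{3/2}$. Put $\ell=x_2-x_1$. Expand $U$ in powers of $x-x_1$, use $\partial_x^{2j}U=(2\partial_v)^jU$, and integrate by parts:
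\begin{align*}
\int U(x_2,t)y(t)\,dt
&=\sum_{j\ge0}(-2)^j\!\int\!\Big(\frac{\ell^{2j}}{(2j)!}U(x_1,t)+\frac{\ell^{2j+1}}{(2j+1)!}U_x(x_1,t)\Big)y^{(j)}(t)\,dt\\
&\le E\sum_{j\ge0}\frac{(C_L/h)^j}{\sqrt{j!}}.
\end{align*}
Since $\sum_js^j/\sqrt{j!}\le\sqrt2e^{s^2}$, we get $U(x_2,t)\le E$ for some $t\in[v-2h,v-h]$. Apply \eqref{eq:harnack} at $(x_2,t)$ with $R^2=3h/4$, and then interior estimates. This gives $|U|+|U_x|\le E$ on $[x_2-r,x_2+r]\times[v-6h,v-3h]$.

Let $\chi(x)$ be a smooth cutoff that equals $1$ between $x_1$ and $x_2$, vanishes at distance $r$ or more from that segment, and has $|\chi'|+|\chi''|\le C/h$. On the levels $[v-6h,v-4h]$, the function $\chi U$ solves the heat equation with source $-\chi'U_x-\frac12\chi''U$, which is bounded by $E$. It vanishes at the ends of $J=(-L-3,L+3)$ and on $J_0=(L+1,L+2)$. Write $\chi U=U_0+U_1$, where $U_1$ has this source and zero initial and boundary values. Then $|U_1|\le E$, so the homogeneous solution $U_0$ is bounded by $E$ on $J_0$. By \eqref{eq:obs}, $\|U_0(\cdot,v-5h)\|_{L^2(J)}\le E$. The heat semigroup at time $h$ maps $L^2$ to $L^\infty$ with norm at most $Ch^{-1/4}$, so $|U_0(\cdot,v-4h)|\le E$. \qed
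\end{proof}

It suffices to prove Proposition~\ref{prop:mean} for a rational $\delta$ so small that $\Gamma>1$ on $[1-\delta,1]$. Let $K=Z[1-\delta,1]$, and let $\nu$ be the occupation measure of this part of the path. Given a constant $\kappa>2$, call a point $\zeta$ \emph{$r$-enclosed} if the set $\{z\in K:2r\le|z-\zeta|\le\kappa r\}$ separates $\zeta$ from infinity.

\begin{lemma}\label{lem:loop}
There are $\theta\in(0,1)$ and $C$, depending on $\kappa$, such that the following holds for all small $r$. Let $z$ be within distance $r$ of an $r$-enclosed point. Let $u$ be caloric with $\int u_+d\nu\le1$, and suppose that $u\le N$ on $S_{r^{1/3}}(z)$, where $N\ge1$. Then $u(z)\le Cr^{-1}N^{1-\theta}$.
\end{lemma}

\begin{proof}
Write $z=(x,v)$. We may assume $u(z)\ge0$, so that $U=N-u$ has $U(z)\le N$. Let $z'=(x',v-h)$, with $h>0$, be a point of the separating set. Then $|z'-z|\le Cr$. By \eqref{eq:harnack},
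\[
0\le U\le CNe^{Cr^2/h}\quad\text{on }[x'-2\sqrt h,x'+2\sqrt h]\times[v-2h,v-h/2].
\]
Hence $|\nabla u|\le Ch^{-1}Ne^{Cr^2/h}$ on $\Bc(z',h/4)$. Put $\rho=hN^{-1/4}/4$. By (B1), the disc $\Bc(z',\rho)$ contains a point where $u\le\rho^{-3}$. Using $h^{-3}\le6r^{-6}e^{r^2/h}$, we obtain
\[
u(z')\le Cr^{-6}N^{3/4}e^{C_1r^2/h}.
\]
We also have $u(z')\le N$. The geometric mean of the two bounds, with weight $\lambda=\min\{1/6,1/(16C_1)\}$ on the first, gives
\begin{equation}\label{eq:bdry}
u(z')\le Cr^{-1}N^{1-\lambda/4}e^{r^2/(16h)}.
\end{equation}
Let $\beta$ be an auxiliary standard Brownian motion, and let $\tau$ be the first time that $(x+\beta_t,v-t)$ meets the separating set. The stopped process stays within $Cr$ of $z$, so $u(z)=\E_\beta\,u(x+\beta_\tau,v-\tau)$. The separating set is at distance at least $r$ from $z$. For $t\le r^2$ it follows that
\[
\Pb_\beta(\tau\le t)\le\Pb_\beta\big(\max_{[0,t]}|\beta|\ge r/2\big)\le2e^{-r^2/(8t)}.
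\]
Thus $\E_\beta\,e^{r^2/(16\tau)}\le C$, and \eqref{eq:bdry} proves the claim with $\theta=\lambda/4$. \qed
\end{proof}

The exponents in the next lemma are chosen for convenience. Only their finiteness matters.

\begin{lemma}\label{lem:regions}
Almost surely there are $\kappa$, $k_0$, radii $r_k=ck^{-2700}$ and connected open sets $\Omega_k\ni Z_1$, $k\ge k_0$, all inside one bounded subset of $\R\times[1,\infty)$, such that:
\begin{enumerate}
\item[(a)] the $k^{-100}$-neighborhood of $\Omega_k$ lies in $\Omega_{k+1}$;
\item[(b)] each point of $\Omega_k$ lies on a horizontal segment whose endpoints belong to $\Omega_{k+3}$ and are $r_k$-enclosed;
\item[(c)] $Z_1$ is $r$-enclosed for arbitrarily small $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The reversed path $W_t=(X_t,Y_t)=(B_{1-t}-B_1,B'_{1-t}-B'_1)$ is a standard planar Brownian motion. For $t\le\delta$,
\begin{equation}\label{eq:reverse}
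Z_{1-t}=\Psi(W_t),\qquad\Psi(x,y)=\big(M_1+ax,(\Gamma_1+by)^2\big).
\end{equation}
Near the convex hull of $W[0,\delta]$, the map $\Psi$ agrees with a bi-Lipschitz homeomorphism of the plane that preserves horizontal lines. It therefore suffices to prove (a)--(c) for $W[0,\delta]$, for each fixed rational $\delta$, with sets inside this convex hull and with $k^{-90}$ in (a). We take $\kappa=5$. The probability that $W[0,r^2]$ makes the origin $r$-enclosed is positive and independent of $r$, so Blumenthal's zero-one law gives (c).

\smallskip\noindent\emph{Step 1: horizontal slices.}
Let $L$ be the local time of $Y$, and put
\[
\nu_y(J)=\int_0^\delta\mathbf 1\{X_t\in J\}\,dL_t^y,\quad
F^+(x,y)=\nu_y((x,\infty)),\quad F^-(x,y)=\nu_y((-\infty,x)).
\]
Let $\ell$ be small, and let $0\le\varphi\le1$ be $\ell^{-1}$-Lipschitz. Split $[0,\delta]$ into $m=\lceil\ell^{-6}\rceil$ equal blocks and freeze $X$ on each. By (B1) and (B3), if $|y-y'|\le\ell^{21}$ then
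\begin{equation}\label{eq:slice}
\Big|\int\varphi\,d\nu_y-\int\varphi\,d\nu_{y'}\Big|\le C\big(\ell^{-1}m^{-1/3}+m|y-y'|^{1/3}\big)\le C\ell.
\end{equation}
For an interval $J$ of length $\ell$, take $\mathbf 1_J\le\varphi\le\mathbf 1_{3J}$ and average \eqref{eq:slice} over $y'\in[y,y+\ell^{21}]$. The rectangle $3J\times[y,y+\ell^{21}]$ is covered by $C\ell^{-20}$ discs of radius $\ell^{21}$. The occupation formula and (B2) give
\[
\nu_y(J)\le C\ell+C\ell^{-21}\ell^{-20}\ell^{42}\log^2(1/\ell)\le C\ell^{1/2}.
\]
Applying \eqref{eq:slice} to Lipschitz approximations of half-lines now shows that $F^\pm$ are jointly H\"older of order $1/42$.

Let $F=\min\{F^+,F^-\}$. We claim that $F(0,0)>0$. Since $\nu_0$ has no atoms and $L^0_t>0$, at least one of the two events
\[
\Big\{\int_0^t\mathbf 1\{\pm X_s>0\}\,dL_s^0>0\text{ for all }t>0\Big\}
\]
occurs. By symmetry and the zero-one law, both have probability one. For large $k$, let $\Omega_k$ be the component of $\{F>1/k\}$ that contains the origin. It lies in the convex hull of $W[0,\delta]$. Property (a) holds because $k^{-90/42}=o(k^{-2})$.

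\smallskip\noindent\emph{Step 2: local time produces loops.}
Split $[0,\delta]$ into $m$ equal blocks, and put $\rho=m^{-9}$. We claim that, for all large $m$, every block $I$ and every $y$ with $L^y(I)\ge m^{-2}$ admit a time $t\in I$ such that $(X_t,y)$ is $\rho$-enclosed.

Fix $I$ and $y'\in\rho\mathbb Z\cap[-m,m]$, and run successive trials of duration $\rho^2$. The first begins at the first visit of $Y$ to $y'$ after the start of $I$. Each later trial begins at the first such visit after the previous trial ends. A trial succeeds if the part of its path at distance between $3\rho$ and $4\rho$ from its starting point separates that point from infinity. By scaling and the strong Markov property, the trials succeed independently with a fixed probability $p>0$. There are $O(m^{11})$ pairs $(I,y')$, and $\sum_m m^{11}(1-p)^m<\infty$. Hence, for all large $m$ and all pairs, one of the first $m$ trials succeeds.

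Now let $L^y(I)\ge m^{-2}$, and let $y'$ be the grid level nearest to $y$. By (B3), $L^{y'}(I)\ge m^{-2}-Cm^{-3}$. This local time grows only during trials, and $m$ trials contribute at most $Cm\rho^{2/3}=Cm^{-5}$ to it. The first $m$ trials thus end inside $I$. The starting time of a successful one is the required $t$.

\smallskip\noindent\emph{Step 3: proof of (b).}
Let $(x,y)\in\Omega_k$ and $m=k^{300}$, so that $\rho=k^{-2700}$. The interval
\[
J=\{x':1/(k+2)<F^+(x',y)<1/(k+1)\}
\]
has $\nu_y(J)=1/((k+1)(k+2))>1/m$. The blocks with $L^y(I)<m^{-2}$ carry total local time at most $1/m$. So $X$ visits $J$ during some other block. By Step 2 and (B1), there is a $\rho$-enclosed point $(x^+,y)$ with $x^+$ within $Cm^{-1/3}$ of $J$. H\"older continuity gives $1/(k+3)<F^+(x^+,y)<1/k$. Hence $x^+>x$, and by the monotonicity of $F^\pm$ the segment from $(x,y)$ to $(x^+,y)$ lies in $\Omega_{k+3}$. The left endpoint is found in the same way. \qed
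\end{proof}

\subsection{Exact Weights}
\begin{proof}[of Proposition \ref{prop:mean}]
By Lemma~\ref{lem:regions}(c), choose $r_*$ such that $Z_1$ is $r_*$-enclosed, Lemma~\ref{lem:loop} applies, and $\Bc(Z_1,10r_*^{1/3})\subset\Omega_{k_0}$. Let $z_0=(x_0,v_0)\in\Bc(Z_1,r_*/2)$. By homogeneity, it suffices to bound $u(z_0)$ when $\int u_+d\nu\le1$ and $u(z_0)\ge0$. Constants below do not depend on $u$, $z_0$ or $k$. Put
\[
N_k=\max\Big\{1,\ \sup_{\Omega_k\cap\{v\le v_0\}}u\Big\}.
\]
Fix $k\ge k_1$, where $k_1$ is a large constant. Call $z_0$ and all endpoints supplied by Lemma~\ref{lem:regions}(b) for this $k$ \emph{anchors}. By Lemma~\ref{lem:loop} and Lemma~\ref{lem:regions}(a),
\[
u\le H:=Cr_k^{-1}N_{k+4}^{1-\theta}
\]
at every point of level at most $v_0$ within distance $r_k/2$ of an anchor. Put $U=H-u$, $r=r_k/20$ and $t_j=v_0-4jr^2$. If an anchor $(x,v)$ has $v\in[t_{j+1},t_j]$, then $U\ge0$ on $S_r(x,t_j)$. Let $\Lambda=\exp(Cr^{-4})$ be the factor in Lemma~\ref{lem:gap}.

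Take $z=(x,v)\in\Omega_k$ with $v\in[t_{m+1},t_m]$ for some $m\ge0$. Then $m\le Cr^{-2}$. Since $\Omega_k$ is connected, it meets each of the levels $t_1,\dots,t_m$. These levels therefore carry anchors $\zeta_1,\dots,\zeta_m$. Put $\zeta_0=z_0$, so that $U(\zeta_0)\le H$. Lemma~\ref{lem:gap}, applied to $\zeta_j$ and the point of level $t_j$ above $\zeta_{j+1}$, gives $U(\zeta_{j+1})\le\Lambda U(\zeta_j)$. Thus $U(\zeta_m)\le\Lambda^mH$.

Let $(x^\pm,v)$ be anchors with $x^-\le x\le x^+$. Apply Lemma~\ref{lem:gap} to $\zeta_m$ and each of the points $(x^\pm,t_m)$. This gives $|U|\le\Lambda^{m+1}H$ on the bottom side of the rectangle $[x^-,x^+]\times[t_{m+1},t_m]$. On its vertical sides $U\ge0$. The maximum principle yields $u(z)\le(1+\Lambda^{m+1})H$. Taking the supremum over $z$,
\[
\log N_k\le Cr_k^{-6}+(1-\theta)\log N_{k+4}.
\]
For the given $u$, the sequence $N_k$ is bounded. We may therefore iterate, and obtain
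\[
\log N_{k_1}\le C\sum_{j\ge0}(1-\theta)^j\,r_{k_1+4j}^{-6}.
\]
The series converges because $1/r_k$ grows polynomially. Since $u(z_0)\le N_{k_1}$, the proof is complete. \qed
\end{proof}

To prove (i), take $\sigma_0$ so small that $z_\sigma=(M_1,V_1-\sigma^2)$ lies in the neighborhood of Proposition~\ref{prop:mean} for all $\sigma\le\sigma_0$. The set of pairs $(\int wq^\sigma_{Z_s}ds,\int w\,ds)$ with $0\le w\le A\mathbf 1_{[1-\delta,1]}$ is convex and weakly compact in $L^2(\R)\times\R$. Its support function at $(f,c)$ equals $A\int_{1-\delta}^1u_+(Z_s)ds$, where $u(z)=\langle f,q_z^\sigma\rangle+c$. By Proposition~\ref{prop:mean}, this is at least $u(z_\sigma)=\langle f,p_{Z_1}\rangle+c$. By the separation theorem, the set contains $(p_{Z_1},1)$, which is (i).

\subsection{Passage to the Limit}
We begin with a lower bound that holds in every dimension.

\begin{lemma}\label{lem:lower}
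Suppose that bandwidths $\sigma_T$ and weights $\alphab^{(T)}$ have $MISE=O(1/T)$ along a subsequence. Put $w_T(s)=T\alpha^{(T)}_{\lceil Ts\rceil}$. Along a further subsequence, $\sigma_T\to\sigma\in(0,\infty)$ and $w_T$ converges weakly in $L^2$ to a density $w$ that is exact for $\sigma$. Moreover, $\int w^2D_\sigma(Z_s)ds\le\liminf T\cdot IV$.
\end{lemma}

\begin{proof}
We have $T\cdot IV=\int w_T^2D_{\sigma_T}(Z_s^T)ds$ and $\int w_T^2\ge1$. Since $D_\sigma\to\infty$ uniformly on $\{v\ge1\}$ as $\sigma\to0$, the bandwidths are bounded below. They are bounded above because $\|q_z^\sigma\|\to0$ uniformly as $\sigma\to\infty$, whereas the bias must vanish. So $w_T$ is bounded in $L^2$, and we can extract the limits. The convergences $q^{\sigma_T}_{Z^T_s}\to q^\sigma_{Z_s}$ and $D_{\sigma_T}(Z^T_s)\to D_\sigma(Z_s)$ are uniform in $s$. The vanishing bias gives \eqref{eq:exact}, and weak lower semicontinuity gives the inequality. \qed
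\end{proof}

For the upper bound, discretizing an exact density by \eqref{eq:kmt} would lose a factor $\log^2T$. We avoid this by working with the dual problem. Let $\tilde Z_s=Z_s+z_T-Z_1$, so that $|\tilde Z-Z^T|\le2e_T$, and write $\|\cdot\|_2$ for the norm of $L^2[0,1]$.

\begin{lemma}\label{lem:transfer}
Uniformly over $H$ and over $C^2$ functions $u$ with $|\nabla u|+|\nabla^2u|\le H$ on $\{v\ge\frac12\}$,
\[
\|u_+(Z^T)-u_+(\tilde Z)\|_2\le o(1)\big(\|u_+(\tilde Z)\|_2+H/\sqrt T\big).
\]
\end{lemma}

\begin{proof}
Split $[0,1]$ into $m=\lceil T^{2/3}\rceil$ equal blocks. By (B1) and \eqref{eq:kmt}, during each block both paths stay in one disc of radius $\ell=T^{-1/3}\log T$. There we replace $u$ by its affine Taylor polynomial $P$, at a uniform cost $CH\ell^2=o(H/\sqrt T)$. Let $g=|\nabla P|\le H$ and $\rho=T^{-5/12}$, so that $e_T=o(\rho)$. Blocks with $g=0$ contribute nothing further. In the other blocks there are three cases.

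If $P(\tilde Z_s)<-g\rho$, both positive parts vanish. If $P(\tilde Z_s)>g\rho$, they differ by at most $2ge_T\le(2e_T/\rho)P_+(\tilde Z_s)$. Otherwise they differ by at most $2He_T$, and $\tilde Z_s$ lies in a strip of width $2\rho$ determined by the block. By (B2), the total time spent in the third case is at most
\[
Cm(\ell/\rho)\rho^2\log^2T\le CT^{-1/12}\log^3T.
\]
Its contribution to the norm is therefore $o(H/\sqrt T)$. \qed
\end{proof}

Fix $\sigma$ with $\Vc(\sigma)<\infty$. Let $\alphab$ be optimal for $\sigma$, and put $Q=TR_T(\sigma)$ and $f=T(p_{z_T}-\sum_i\alpha_iq^\sigma_{z_i})$. By the Karush--Kuhn--Tucker conditions for \eqref{eq:mise}, there is $c\in\R$ such that $u(z)=\langle f,q_z^\sigma\rangle+c$ satisfies
\[
TD_\sigma(z_i)\,\alpha_i=u_+(z_i),\qquad i=1,\dots,T.
\]
Substitution gives
\begin{equation}\label{eq:dual}
Q=\frac{\|f\|^2}{T}+\int_0^1\frac{u_+(Z^T_s)^2}{D_\sigma(Z_s^T)}\,ds
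=\frac{\|f\|^2}{T}+\sum_i\alpha_iu(z_i)=\langle f,p_{z_T}\rangle+c.
\end{equation}
Hence $\|u_+(Z^T)\|_2\le C\sqrt Q$, and Lemma~\ref{lem:transfer} applies with $H=C\|f\|\le C\sqrt{TQ}$. With the triangle inequality, it gives $\|u_+(Z^T)-u_+(\tilde Z)\|_2=o(\sqrt Q)$.

Taking Fourier transforms shows that \eqref{eq:exact} is preserved when the whole path is translated in the $(x,v)$ plane. So $\int w_\sigma q^\sigma_{\tilde Z_s}ds=p_{z_T}$. By \eqref{eq:dual} and the Cauchy--Schwarz inequality,
\begin{align*}
Q=\int w_\sigma\,u(\tilde Z_s)\,ds
&\le\int w_\sigma\,u_+(Z^T_s)\,ds+o(\sqrt Q)\\
&\le\Big(\int w_\sigma^2D_\sigma(Z^T_s)\,ds\Big)^{1/2}\sqrt Q+o(\sqrt Q).
\end{align*}
Thus $\limsup TR_T(\sigma)\le\Vc(\sigma)$. Lemma~\ref{lem:lower} gives $\liminf TR_T(\sigma)\ge\Vc(\sigma)$, also when $\Vc(\sigma)=\infty$.

It follows that $\limsup TR_T\le\inf_\sigma\Vc(\sigma)$, which is finite by (i). Applied to nearly optimal bandwidths, Lemma~\ref{lem:lower} gives a $\sigma$ with $\Vc(\sigma)\le\liminf TR_T$. So the infimum is attained and equals the limit. It is positive because $\Vc(\sigma)\ge\min_sD_\sigma(Z_s)>0$. This proves (ii).

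For (iii), Lemma~\ref{lem:lower} and (ii) show that every weak limit of the optimal $w_T$ equals $w_\sigma$, and that $T\cdot IV\to\Vc(\sigma)$. Hence $T\cdot IB^2\to0$. Weak convergence together with convergence of the norms in $L^2(D_\sigma(Z_s)ds)$ gives strong convergence. \qed

\section{Appendix: Remaining Proofs}
\subsection{Proof of Theorem \ref{thm:frozen}}
Put $x_i=\mu_i-\mu_T$ and $y_i=v_i+\sigma^2-v_T$. When $a>0$, the occupation density of $M$ is bounded, and it is continuous and positive near $M_1$. This follows from (B3) and time reversal. The same holds for $V$ near $V_1$ when $b>0$.

\smallskip\noindent\emph{Upper bounds.}
If $a=b=0$, take equal weights and $\sigma=T^{-1/5}$. If $a>0=b$, take $\sigma=\rho=T^{-1/6}$. By \eqref{eq:kmt}, each of $(0,\rho]$ and $[-\rho,0)$ contains $x_i$ for at least $cT\rho$ indices. Mix the uniform weights on these two groups so that $\sum_i\alpha_ix_i=0$. Then $\alpha_i\le C/(T\rho)$, and Taylor's formula gives
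\[
MISE\le C\big(\rho^4+\sigma^4+1/(T\rho\sigma)\big)\le CT^{-2/3}.
\]
If $b>0=a$, fix a small $\sigma$ and apply the same construction to the $y_i$ with $\rho=T^{-1/5}$. This gives $MISE\le C(\rho^4+1/(T\rho))\le CT^{-4/5}$.

\smallskip\noindent\emph{Lower bounds.}
Let $MISE=\varepsilon^2\to0$. As in Lemma~\ref{lem:lower}, $\sigma$ is bounded, so $D_\sigma\ge c$ and $\varepsilon^2\ge c/T$. Define
\[
\Phi(\xi)=\sum_j\alpha_je^{\mathrm i\xi x_j-\xi^2y_j/2}-1.
\]
By Plancherel's identity, $\int_{-2}^2|\Phi|\le C\varepsilon$.

If $b=0$, then $y_j=\sigma^2$, and $-\operatorname{Re}\Phi(\xi)\ge c\xi^2(\sigma^2+\sum_j\alpha_jx_j^2)$ for $|\xi|\le c$. Hence $\sigma^2+\sum_j\alpha_jx_j^2\le C\varepsilon$ and $D_\sigma\ge c/\sqrt\varepsilon$. When $a=0$, this gives $\varepsilon^2\ge c/(T\sqrt\varepsilon)$, that is, $\varepsilon^2\ge cT^{-4/5}$. When $a>0$, half of the weight lies on indices with $|x_j|\le C\sqrt\varepsilon$. There are at most $CT(\sqrt\varepsilon+e_T)\le CT\sqrt\varepsilon$ of these, so $\sum_j\alpha_j^2\ge c/(T\sqrt\varepsilon)$. Thus $\varepsilon^2\ge c/(T\varepsilon)$, that is, $\varepsilon^2\ge cT^{-2/3}$.

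If $b>0=a$, then
\[
\Phi(\sqrt2\xi)-2\Phi(\xi)=\sum_j\alpha_j\big(e^{-\xi^2y_j/2}-1\big)^2.
\]
Integration over $[0,1]$ gives $\sum_j\alpha_jy_j^2\le C\varepsilon$. The same count gives $\varepsilon^2\ge c/(T\sqrt\varepsilon)$, so $\varepsilon^2\ge cT^{-4/5}$. \qed

\subsection{Proof of Theorem \ref{thm:dim}}
\emph{No exact density exists.}
The obstruction is the one behind Jones's Runge theorem for the heat equation \cite{jones}: slices of the path no longer disconnect space. Suppose that $w$ is exact for $\sigma$. Let $\lambda$ be the image of $w(s)ds$ under $Z$, minus the unit mass at $(M_1,V_1-\sigma^2)$. The first measure has no atoms, so $\lambda\ne0$. Let $|x|\le R$ on the support of $\lambda$. By \eqref{eq:exact},
\[
\int e^{\mathrm i\xi\cdot x-v\,\xi\cdot\xi/2}\,d\lambda(x,v)=0
\]
for real $\xi$, and hence for all $\xi\in\mathbb C^d$. Define
\[
G(x,v)=\int_{v'>v}\phi_{\sqrt{v'-v}}(x-x')\,d\lambda(x',v').
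\]
Then $-(\partial_v+\frac12\Delta)G=\lambda$ as distributions. In particular, $G$ is real analytic in $x$ off the support of $\lambda$. Its Fourier transform in $x$ is the entire function
\[
\int_{v'>v}e^{\mathrm i\xi\cdot x'-(v'-v)\xi\cdot\xi/2}\,d\lambda
=-\int_{v'\le v}e^{\mathrm i\xi\cdot x'-(v'-v)\xi\cdot\xi/2}\,d\lambda.
\]
Use the left side when $\operatorname{Re}(\xi\cdot\xi)\ge0$ and the right side otherwise. In both cases the modulus is at most $2e^{R|\operatorname{Im}\xi|}$. By the Paley--Wiener--Schwartz theorem, $G(x,v)=0$ for $|x|>R$.

The range of Brownian motion in $\R^{d+1}$ has zero two-dimensional Hausdorff measure \cite[Ch.~4]{mp}, and hence so does the support of $\lambda$. By Eilenberg's inequality \cite[Ch.~7]{mattila}, almost every level slice of this support has zero length. A compact set of zero length does not disconnect $\R^d$ when $d\ge2$. Analyticity now gives $G=0$ almost everywhere. So $\lambda=0$, a contradiction. Lemma~\ref{lem:lower} then shows that $TR_T\to\infty$.

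\smallskip\noindent\emph{Upper bound.}
Fix an integer $k\ge3$. Let $\mathcal P$ be the space of polynomial solutions of $P_v=\frac12\Delta P$ of degree less than $k$, where $v$ has degree two. Let $O=(-1,1)^d\times(-2,0)$ and $o=(0,-1)$. A basis of $\mathcal P$ modulo constants defines a map $\iota$ from $O$ to a Euclidean space. By the strong maximum principle, no nonconstant $P\in\mathcal P$ attains its maximum over $O$ at $o$. So $\iota(o)$ is interior to the convex hull of $\iota(O)$, and hence to the convex hull of finitely many points $\iota(\zeta_j)$, with $\zeta_j=(x_j,t_j)\in O$. This property is stable under small perturbations. There is therefore $\eta>0$ such that any probability measures on the balls $\Bc(\zeta_j,\eta)\subset O$, one on each, have a convex combination that integrates every $P\in\mathcal P$ to $P(o)$.

Let $\Theta_\sigma(x,v)=Z_1+(\sigma x,\sigma^2v)$. Call a small $\sigma$ \emph{good} if $Z$ meets each set $\Theta_\sigma\Bc(\zeta_j,\eta/2)$. By (B1), the path then spends time at least $c\sigma^6$ in each $\Theta_\sigma\Bc(\zeta_j,\eta)$. Hence there is a probability density $w\le C\sigma^{-6}$, carried by the times with $Z_s\in\Theta_\sigma O$, such that
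\[
\int w(s)P(\Theta_\sigma^{-1}Z_s)\,ds=P(o)\qquad\text{for all }P\in\mathcal P.
\]
The $L^2$-valued map $\zeta\mapsto q^\sigma_{\Theta_\sigma\zeta}$ solves the heat equation and equals $p_{Z_1}$ at $o$. Its Taylor polynomial at the origin of degree less than $k$ also solves the heat equation, and the remainder on $O$ is at most $C\sigma^k$. So $\|\int wq^\sigma_{Z_s}ds-p_{Z_1}\|\le C\sigma^k$. The weights $\alpha_i=\int_{(i-1)/T}^{i/T}w$ now give
\begin{equation}\label{eq:highd}
R_T\le C\big(\sigma^{2k}+e_T^2+\sigma^{-d-6}/T\big)\quad\text{for every good }\sigma.
\end{equation}

It remains to find good bandwidths. Define the reversed Brownian motion $(X,Y)$ as in \eqref{eq:reverse}. Let $\mathcal E_\sigma$ be the event that, for each $j$, there is a subinterval of $[0,\sigma^2]$ on which $|aX-\sigma x_j|<\sigma\eta/2$ while $Y$ passes from above $0$ to below $-\sigma$. For small $\sigma$, the difference $V-V_1$ then takes every value in $[-2\sigma^2,0]$ on that subinterval, so $\sigma$ is good. By scaling and the full support of Wiener measure, $\Pb(\mathcal E_\sigma)$ is positive and independent of $\sigma$. Brownian scaling is ergodic, so $\mathcal E_{2^{-i}}$ occurs for a set of $i$ with positive asymptotic density. For all large $T$ there is thus a good $\sigma\in[T^{-1/k},T^{-1/(2k)}]$. By \eqref{eq:highd}, $R_T\le CT^{-1+(d+6)/k}$, and $k$ is arbitrary. \qed

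\subsection{Proof of Proposition \ref{prop:data}}
Let $m=\lceil\sqrt T\rceil$ and $\Xi=\mu_T-\mu_{T-m}\sim N(0,a^2m/T)$. Reveal all $\gamma_i$, the means up to time $T-m$, and the bridge $\mu_{T-m+j}-\mu_{T-m}-j\Xi/m$ for $0\le j\le m$. These are independent of $\Xi$. Given them and the data, $\mu_T$ is Gaussian with precision at most $T/(a^2m)+nm\le C\sqrt T$. Its conditional density is therefore at most $CT^{1/4}$.

Fix $L>1$. If $\gamma_T\le L$ and $T$ is large, the set of $\mu$ with $\|\hat h_T-p_{(\mu,v_T)}\|^2\le\eta T^{-1/2}$ has diameter at most $C_L\sqrt\eta\,T^{-1/4}$. The probability in the statement is thus at most $\Pb(\gamma_T>L)+C_L\sqrt\eta$, with a deterministic $C_L$. The sequence $\gamma_T$ is tight, so the claim follows on letting $\eta\to0$ and then $L\to\infty$. \qed

\end{document}
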